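# Slow Observers and the Worst-Case Safety Loss of Linearising Controllers under a Slab Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A high-gain observer lets a feedback linearising controller approach its state feedback performance. We ask how much more safety is available while the nominal closed loop stays linear. The plant has $n$ states and is in normal form, the safe set is a slab $|w|\le1$ whose output $w$ has no imaginary zeros, and the input limit is large. The loss of a controller is the factor by which a given compact set of viable states must be shrunk to become safe. With $N$ linear controller states besides the high-gain observer, the worst-case loss is at least $(n-N-4)/2$. A second, slow observer with at most $n-1$ states, computed from two Lyapunov equations, always brings the loss below $4\sqrt{n\ln 4n}$. With $O(n\ln n)$ states the loss is $O(\sqrt n)$, and no number of linear states improves this worst-case order. We also construct linear plants on which one slow observer of the measured output beats every static linearising state feedback by a factor proportional to $n$.

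## I. Introduction

Feedback linearisation is attractive for safety-critical systems because a linear closed loop can be verified in high dimension. The drawback is that some initial states which could be kept safe are not kept safe by a linear closed loop. A designer needs to know how large this loss is, and how many controller states it takes to reduce it.

Lesser and Abate [1], building on [2], tune a static linearising gain to maximise the set of safe initial states. They implement it with a high-gain observer that converges as fast as possible. In the setting of the separation principle [3], they bound the resulting deviation by $O(\epsilon\ln(1/\epsilon))$, where $\epsilon$ is the observer parameter. This error vanishes with $\epsilon$, so what limits the method is the state feedback design being recovered.

Related work includes joint design of observers and gains under input constraints [4], barrier functions for output feedback [5], [6], and conditions for safe stabilisation by linear feedback [7]. Controller memory is known to help even when the state is measured, in $\ell_1$ control [8] and in co-stabilisation [9]. Widely separated time scales are known to produce factors of order $n$ in peak estimates: see [10] and Feron's example in [11]. We use that device too. The closest positive result is the Kadec–Snobar theorem [12]. By duality it gives input signals that depend linearly on the initial state and lose at most $\sqrt n$, but it does not bound the order of a controller generating them. We know of no earlier result relating this order to the loss.

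*For a slab constraint, this paper provides a) an explicit slow observer of order at most $n-1$ with loss $O(\sqrt{n\ln n})$, and a controller of order $O(n\ln n)$ with loss $O(\sqrt n)$; b) lower bounds showing that the first order is asymptotically optimal and the second loss is optimal up to a constant; and c) an example in which slowing the observer, with no added states, gains a factor proportional to $n$.*

## II. Background

### A. Feedback Linearisable Systems

The plant is
$$\dot x=Ax+B[b(x)+a(x)u],\qquad y=Cx, \tag{1}$$
where $(A,B,C)$ is a chain of $n$ integrators. Thus $x=(y,Dy,\dots,D^{n-1}y)$, with $D=d/dt$.

**Assumption 1.** The functions $a$ and $b$ are locally Lipschitz, and $a\ge a_0>0$. □

A *controller of order $N$* is a law
$$u=\frac{-b(x)+Kx+v}{a(x)},\qquad v=L\xi,\qquad \dot\xi=F\xi+Ex,\qquad \xi(0)=0\in\mathbb R^N, \tag{2}$$
for which the closed loop, which is linear in $(x,\xi)$, is Hurwitz. The stabilising controllers of [1] are those of order zero.

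### B. High-Gain Observers

Let $\pi$ be the projection onto a ball centred at the origin. Under output feedback we use
$$\dot{\hat x}=A\hat x+B[b(\pi\hat x)+a(\pi\hat x)u]+H(y-C\hat x),\qquad \hat x(0)=0. \tag{3}$$
We replace $x$ by $\pi\hat x$ in (2) and clip $u$ to $[-u_{\max},u_{\max}]$. The observer is *high-gain* if $H_i=\alpha_i/\epsilon^i$, with $s^n+\alpha_1s^{n-1}+\dots+\alpha_n$ Hurwitz. The next fact is standard [1], [3].

**Lemma 1.** Fix a controller and a compact set of initial states. Let the radius of the ball and $u_{\max}$ exceed the suprema of the state norm and input magnitude along the state feedback trajectories $\bar x$. With a high-gain observer, $\sup_{t\ge0}\|x(t)-\bar x(t)\|=O(\epsilon\ln(1/\epsilon))$ uniformly on that set. □

*Proof.* Work on the maximal interval on which $(x,\xi)$ stays within a small fixed distance of the state feedback solution. The scaled error $\eta_i=(x_i-\hat x_i)/\epsilon^{n-i}$ satisfies $\epsilon\dot\eta=M\eta+\epsilon\,O(\|\eta\|)$, with $M$ Hurwitz. For small $\epsilon$ this gives
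$$\|\pi\hat x-x\|\le c\min\{1,\epsilon^{1-n}e^{-c't/\epsilon}\},$$
whose integral is $O(\epsilon\ln(1/\epsilon))$. The difference between the two solutions obeys the Hurwitz closed loop with forcing $O(\|\pi\hat x-x\|)$. It is therefore $O(\epsilon\ln(1/\epsilon))$, and the interval is $[0,\infty)$. ∎

### C. Safety-Invariant Sets

Let $p\ne0$ be a real polynomial of degree at most $n-1$. Then $w=p(D)y$ is a linear function of $x$, and every nonzero linear function has this form.

**Assumption 2.** The safe set is $\mathcal X_{\rm safe}=\{x:|w|\le1\}$, and $p$ has no roots on the imaginary axis. We write $d\le n-1$ for its number of right half plane roots, counted with multiplicity. □

**Definition 1.** The *safety-invariant set* of a controller consists of the initial states whose trajectories remain in $\mathcal X_{\rm safe}$ for all $t\ge0$. It is denoted by $\Delta$ under state feedback and by $\tilde\Delta$ under output feedback. The *viable set* $\mathcal V$ consists of the states from which some input produces a bounded trajectory in $\mathcal X_{\rm safe}$. The *loss* of a controller on a compact set $\mathcal X_0\subset\mathcal V$ is
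$$\gamma=\sup\{|w(t)|:\ x(0)\in\mathcal X_0,\ t\ge0\},$$
computed under state feedback. □

By linearity, $\mathcal X_0/\gamma$ is the largest multiple of $\mathcal X_0$ inside $\Delta$. By Lemma 1, each smaller multiple lies in $\tilde\Delta$ for small $\epsilon$, and each larger one does not.

Each construction below uses uniformly bounded states and inputs. The results therefore persist under a large enough input limit, and when the slab is cut down to a compact set by a large enough ball.

**Problem 1.** Let $\Gamma(n,N)$ be the supremum, over $p$ and $\mathcal X_0$, of the infimal loss of controllers of order at most $N$. Determine

1. how small $\Gamma(n,N)$ can be made, and
2. how large $N$ must be to achieve this. □

## III. Main Results

We give the two designs first and the lower bounds afterwards.

### A. Safety with a Slow Observer

**Theorem 1.** Let Assumptions 1 and 2 hold, with $d\ge1$. For every compact $\mathcal X_0\subset\mathcal V$ there is a controller of order $d$ with loss less than $4\sqrt{d\ln4d}$. Moreover,
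$$\Gamma(n,n-1)\le4\sqrt{n\ln4n}.\qquad\square$$

The proof has three steps.

*1) Reduction to the unstable zeros.* Write $p=p_+p_-$, where $p_+$ is monic and carries the right half plane roots. Let $r=n-\deg p\ge1$. For $\mu\ge0$ put $\tilde y=(1+\mu D)^rp_-(D)y$. The vector $z=(\tilde y,\dots,D^{d-1}\tilde y)$ equals $Z_\mu x$ for a matrix $Z_\mu=Z_0+O(\mu)$. It satisfies
$$\dot z=A_0z+B_0\tilde w,\qquad \tilde w=(1+\mu D)^rw, \tag{4}$$
where $(A_0,B_0)$ is the controllable companion pair of $p_+$.

For $\mu>0$, the signal $\tilde w$ is linear in $(x,D^ny)$ with a nonzero coefficient on $D^ny$, so it can serve as the input. Any stabilising linear controller for (4) with zero initial state thus defines a controller (2) of the same order. The other closed-loop eigenvalues are the roots of $(1+\mu s)^rp_-(s)$.

Put $\phi(t)=e^{-A_0t}B_0$, which decays exponentially. Integrals without limits are over $(0,\infty)$. A bounded solution of (4) satisfies $z(0)=-\int\phi\,\tilde w$. Taking $\mu=0$ gives
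$$Z_0\mathcal V\subset\mathcal C:=\Big\{-\int\phi(s)f(s)\,ds:\ |f|\le1\Big\}.$$

Suppose a stabilising controller for (4) achieves $|\tilde w|\le\gamma$ from all $z(0)\in\mathcal C$, with $\gamma\ge1$. By linearity and stability, it achieves $|\tilde w|\le\gamma+O(\mu)$ from $Z_\mu\mathcal X_0$. For $i<r$, the signals $w_i=(1+\mu D)^iw$ satisfy
$$\mu\dot w_i=w_{i+1}-w_i,\qquad |w_i(0)|\le1+O(\mu).$$
Hence $\sup|w_i|\le\max\{|w_i(0)|,\sup|w_{i+1}|\}$, and the loss is at most $\gamma+O(\mu)$.

If $d=0$, the choice $\tilde w=0$ gives loss at most $1+O(\mu)$ in the same way. It remains to bound $\tilde w$ on $\mathcal C$ when $d\ge1$.

*2) A kernel estimate.* Let $\rho$ be a nondecreasing $C^1$ weight on $[0,\infty)$, of polynomial growth and positive for $t>0$. Define
$$G_\rho=\int\rho\,\phi\phi^T,\qquad k(t,s)=\phi(t)^TG_\rho^{-1}\phi(s),\qquad \kappa(t)=k(t,t).$$
The matrix $G_\rho$ is positive definite by controllability. We shall generate the signal
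$$\tilde w(t)=-\rho(t)\,\phi(t)^TG_\rho^{-1}z(0). \tag{5}$$

**Lemma 2.** Suppose $\rho(0)=0$ and $1\le\rho'\le\Lambda$. For $t>0$ put $t_-=t/(6d\Lambda^2)$ and $t_+=2d\Lambda^2t$. For every $z(0)\in\mathcal C$, the signal (5) satisfies
$$|\tilde w(t)|\le2\sqrt d+\Big(\rho(t)^2\kappa(t)\int_{t_-}^{t_+}\frac{ds}{\rho(s)}\Big)^{1/2}.\qquad\square$$

*Proof.* First consider an arbitrary weight. The definitions give
$$\int\rho\kappa=d,\qquad \int\rho(s)k(t,s)^2ds=\kappa(t). \tag{6}$$
Integration by parts gives $A_0G_\rho+G_\rho A_0^T=\rho(0)B_0B_0^T+\int\rho'\phi\phi^T$. Hence
$$-\kappa'(t)=\rho(0)k(t,0)^2+\int\rho'(s)k(t,s)^2ds\ \ge0. \tag{7}$$
So $\kappa$ is nonincreasing, and $\kappa(t)\le d\big/\!\int_0^t\rho$.

Let $\mathcal K$ be the span of the entries of $\phi$. By Cauchy–Schwarz, $f(t)^2\le\kappa(t)\int\rho f^2$ for $f\in\mathcal K$. The weights $1$ and $t^2$ yield
$$f(t)^2\le\frac dt\int f(\tau)^2d\tau,\qquad f(t)^2\le\frac{3d}{t^3}\int\tau^2f(\tau)^2d\tau. \tag{8}$$
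Pointwise inequalities of this type are known for exponential sums [14].

Now take the weight in the statement. Since $\rho'\ge1$ and $\rho(t)\ge t$, equations (6) and (7) give
$$\iint t^2k(t,s)^2\,ds\,dt\le-\int t^2\kappa'=2\int t\kappa\le2d.$$
Because $k$ is symmetric, the same bound holds with $s^2$ in place of $t^2$. Apply (8) to $f=k(\cdot,s)$ and integrate in $s$, to obtain
$$\int k(t,s)^2ds\le\frac{6d^2}{t^3},\qquad \int s^2k(t,s)^2ds\le\frac{2d^2}{t}.$$

For $z(0)\in\mathcal C$ we have $|\tilde w(t)|\le\rho(t)\int|k(t,s)|\,ds$. Split the integral at $t_-$ and $t_+$, and use Cauchy–Schwarz on each part. Since $\rho(t)\le\Lambda t$, the outer parts contribute at most
$$\Lambda t\Big(\frac{6d^2t_-}{t^3}\Big)^{1/2}=\sqrt d\qquad\text{and}\qquad \Lambda t\Big(\frac{2d^2}{t\,t_+}\Big)^{1/2}=\sqrt d.$$
The second identity in (6) bounds the middle part as claimed. ∎

*3) The observer.* The matrices $G_0=\int\phi\phi^T$ and $G_1=\int t\,\phi\phi^T$ solve
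$$A_0G_0+G_0A_0^T=B_0B_0^T,\qquad A_0G_1+G_1A_0^T=G_0. \tag{9}$$
We use the classical minimum-energy gain. Although $z$ is available, we apply the gain to an estimate of it:
$$\tilde w=-B_0^TG_0^{-1}\hat z,\qquad \dot{\hat z}=A_0\hat z+B_0\tilde w+G_0G_1^{-1}(z-\hat z),\qquad \hat z(0)=0. \tag{10}$$
By (9),
$$A_0-B_0B_0^TG_0^{-1}=-G_0A_0^TG_0^{-1},\qquad A_0-G_0G_1^{-1}=-G_1A_0^TG_1^{-1}.$$
Both matrices are Hurwitz, so (10) is stabilising. The observer is slow in that its poles are the mirror images of the unstable zeros.

Put $g(t)=e^{-A_0^Tt}G_1^{-1}z(0)$. Substitution shows that $z-\hat z=G_1g$ and $\hat z=tG_0g$. Thus (10) generates (5) with $\rho(t)=t$. For this weight $\Lambda=1$ and $t^2\kappa(t)\le2d$, so Lemma 2 gives
$$|\tilde w|\le2\sqrt d+\sqrt{2d\ln(12d^2)}<4\sqrt{d\ln4d}.$$
Step 1, with $\mu$ small, completes the proof of Theorem 1. ∎

Steps 2 and 3 also apply directly to an actuator limit. For a controllable single-input linear plant with all poles in the open right half plane and $|u|\le1$, the set $\mathcal C$ is the closure of the null controllable region [16]. The controller (10) never saturates from $\mathcal C/(4\sqrt{d\ln4d})$.

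### B. Removing the Logarithm

**Theorem 2.** Under the hypotheses of Theorem 1, for every compact $\mathcal X_0\subset\mathcal V$ there is a controller of order at most $14d\ln4d$ with loss at most $C_0\sqrt d$, where $C_0$ is an absolute constant. □

*Proof.* We adapt $\rho$ to the time scales on which $\rho\kappa$ has its mass. This is in the spirit of Lewis's change of density [13], but the weight must be a short exponential sum. All implied constants are absolute.

*1) A family of weights.* Let $\Lambda=\ln4d$. For $j\in\mathbb Z$ put
$$\psi_j(t)=e^{-t/2^{j+1}}-e^{-t/2^j}.$$
These functions are nonnegative and sum to one for $t>0$.

Let $\mathcal Q$ be the set of nonnegative sequences $(\nu_j)_{j\in\mathbb Z}$ with sum at most one. For $\nu\in\mathcal Q$ define
$$\nu_j^*=\sup_i2^{-|i-j|/2}\nu_i,\qquad \beta_j=\min\{\Lambda,1/\nu_j^*\}.$$
Then
$$\sum_j\nu_j^*\le6,\qquad 1\le\beta_j\le\Lambda,\qquad \nu_j\beta_j\le1,\qquad \beta_i\le2^{|i-j|/2}\beta_j.$$
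In particular, at most $6\Lambda$ indices have $\beta_j<\Lambda$. Define $\rho$ by $\rho(0)=0$ and, for $t>0$,
$$\rho'=\sum_j\beta_j\psi_j=\Lambda-\sum_j(\Lambda-\beta_j)\psi_j.$$
This weight satisfies the hypotheses of Lemma 2.

For $t\in[2^j,2^{j+1}]$ we have $\psi_j(t)\gtrsim1$ and $\psi_i(t)\lesssim2^{-|i-j|}$. Hence $\rho'(t)\asymp\beta_j$ there. Integrating, and using the bound on $\beta_i/\beta_j$ again, gives
$$\rho(t)\asymp t\beta_j\qquad\text{for }t\in[2^j,2^{j+1}]. \tag{11}$$

*2) A fixed point.* Map $\nu$ to the sequence with entries $d^{-1}\int_{2^{j-1}}^{2^j}\rho\kappa$, which lies in $\mathcal Q$ by (6). In the product topology $\mathcal Q$ is compact and convex, and each $\beta_j$ depends continuously on $\nu$. By dominated convergence, so do $\rho(t)$, $G_\rho$ and each entry of the image. The Schauder–Tychonoff theorem gives a fixed point.

At the fixed point, (11) and the monotonicity of $\kappa$ give $d\nu_j\gtrsim\kappa(t)t^2\beta_j$ for $t\in[2^j,2^{j+1}]$. Therefore
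$$\rho(t)^2\kappa(t)\lesssim d\,\nu_j\beta_j\le d.$$
The interval $[t_-,t_+]$ meets $O(\Lambda)$ dyadic intervals. The $i$th contributes $O(1/\beta_i)=O(1/\Lambda+\nu_i^*)$ to the integral of $1/\rho$, so that integral is $O(1)$. Lemma 2 now gives $|\tilde w|\lesssim\sqrt d$ on $\mathcal C$.

*3) Realisation.* The weight is a linear combination of $1$, $t$ and at most $12\Lambda$ decaying exponentials. The products of these functions with $\mathcal K$ span a differentiation-invariant space of decaying functions, of dimension at most $(12\Lambda+2)d\le14\Lambda d$. So (5) equals $L_0e^{F_0t}Sz(0)$, with $F_0$ Hurwitz and of at most that size.

Put $X=-\int\phi(s)L_0e^{F_0s}ds$. Then $XS=I$ by (5), and $XF_0=A_0X+B_0L_0$ by integration by parts. Choose $K_0$ with $A_0+B_0K_0$ Hurwitz, and use
$$\dot\eta=F_0\eta,\qquad \eta(0)=Sz(0),\qquad \tilde w=L_0\eta+K_0(z-X\eta).$$
The difference $z-X\eta$ evolves under $A_0+B_0K_0$ and starts at zero. The loop is thus Hurwitz and generates (5). In the coordinate $\xi=\eta-Sz$, the controller is linear in $(\xi,z)$ and has zero initial state. Step 1 of Theorem 1 finishes the proof. ∎

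### C. Lower Bounds

**Theorem 3.** For all $n\ge3$ and $N\ge0$,
$$\Gamma(n,N)\ge\max\Big\{\frac{n-N-4}{2},\ \frac{\sqrt{n-2}}{5}\Big\}.\qquad\square$$

Thus order $0.99n$ still leaves a worst-case loss at least proportional to $n$. Matching the guarantee of Theorem 1 requires order $n-O(\sqrt{n\ln n})$.

Both bounds use weakly unstable oscillatory zeros. Let $m=\lfloor(n-1)/2\rfloor$. Fix rationally independent $\omega_1,\dots,\omega_m>0$ and numbers $\theta_1,\dots,\theta_m>0$. For small $\sigma>0$ put
$$\sigma_{\pm j}=\sigma\theta_j,\qquad \lambda_{\pm j}=\sigma_j\pm i\omega_j,\qquad p(s)=\prod_{1\le|j|\le m}(s-\lambda_j),\qquad p_j(s)=\frac{p(s)}{s-\lambda_j}.$$
Let $\zeta_j=\sigma_jp_j(D)y$, so that $\zeta_{-j}=\bar\zeta_j$. The state has coordinates $\zeta_1,\dots,\zeta_m\in\mathbb C$ and $w$, together with $\dot w$ if $n$ is even. Along bounded trajectories,
$$\dot\zeta_j=\lambda_j\zeta_j+\sigma_jw,\qquad \zeta_j(t)=-\sigma_j\int e^{-\lambda_js}w(t+s)\,ds. \tag{12}$$
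In particular $|\zeta_j|\le\sup|w|$.

The next lemma says that a controller of low order must act on many modes at once.

**Lemma 3.** Along a sequence $\sigma\to0$, take any controllers of order at most $N$ and any initial states with $\liminf|\zeta_j(0)|\ge c>0$ for all $j$. Put $\ell=\lfloor(n+N)/2\rfloor-m$. Then
$$\liminf\ \sup_t|w(t)|\ge2c(m-\ell).\qquad\square$$

*Proof.* Let $W$ be the left side, which we may assume finite. Let $q$ be the closed-loop characteristic polynomial, scaled so that its coefficient vector has unit norm. Pass to a subsequence along which

- $q\to q_0\ne0$;
- $w\to w_0$ weak-$*$ in $L^\infty$, with $\|w_0\|_\infty\le W$;
- $\zeta_j(0)\to\zeta_j^0$, with $|\zeta_j^0|\ge c$.

By (12), $\zeta_j(t)\to\zeta_j^0e^{i\omega_jt}$ locally uniformly. Take limits of $q(D)\zeta_j=0$ and $q(D)w=0$ as distributions on $(0,\infty)$. This gives $q_0(i\omega_j)=0$ and $q_0(D)w_0=0$. Being bounded, $w_0$ is a decaying term plus a finite sum $\sum_\omega c_\omega e^{i\omega t}$ over the imaginary roots $i\omega$ of $q_0$.

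Suppose $i\omega_j$ is a simple root of $q_0$. Then $q=(s-\mu)\tilde q$, with $\mu\to i\omega_j$, $\operatorname{Re}\mu<0$ and $\tilde q\to\tilde q_0=q_0/(s-i\omega_j)$. For some constant $g$, (12) gives
$$\tilde q(D)\zeta_j=g\,e^{\mu t},\qquad \tilde q(D)w=\frac{\mu-\lambda_j}{\sigma_j}\,g\,e^{\mu t}.$$
The distributional limits of these functions are $\tilde q_0(i\omega_j)\zeta_j^0e^{i\omega_jt}$ and $\tilde q_0(i\omega_j)c_{\omega_j}e^{i\omega_jt}$. Since $|\mu-\lambda_j|\ge\sigma_j$ and $\tilde q_0(i\omega_j)\neq0$, we get $|c_{\omega_j}|\ge c$.

The real polynomial $q_0$ has at most $m+\ell$ roots on the positive imaginary axis, counted with multiplicity. If $\ell_1$ of the $i\omega_j$ are multiple roots, and there are $\ell_2$ other distinct roots on that half axis, then $\ell_1+\ell_2\le\ell$.

Extend $\omega_1,\dots,\omega_m$ to a basis of the rational span of all the frequencies, and clear denominators. The sum $\sum_\omega c_\omega e^{i\omega t}$ becomes a trigonometric polynomial on a torus, evaluated along a line. By Kronecker's theorem every forward half of the line is dense, so the polynomial is bounded by $W$.

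For each of the $\ell_2$ extra frequencies, average over one torus coordinate on which its character depends. This removes all extra frequencies and at most $\ell_2$ of the $\omega_j$, and does not increase the supremum. What remains is a constant plus cosines of independent variables. At least $m-\ell$ of them have amplitude at least $2c$. Hence $W\ge2c(m-\ell)$. ∎

*Proof of Theorem 3.* Call $w$ a test signal if it is smooth, compactly supported in $(0,\infty)$ and bounded by one. Through (12), it defines a bounded safe trajectory with $w(0)=\dot w(0)=0$. The resulting initial states form a convex subset of $\mathcal V$.

Fix a smooth $\chi$ with $0\le\chi\le1$ and compact support in $(0,\infty)$. The number $I=\int e^{-\tau}\chi(\tau)\,d\tau$ can be taken arbitrarily close to one.

*1) The first bound.* Choose the $\theta_j$ so far apart that the functions $\chi(\theta_j\,\cdot)$ have disjoint supports. Then
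$$w(t)=-\sum_{j=1}^m\chi(\sigma_jt)\cos\omega_jt$$
is a test signal. By the Riemann–Lebesgue lemma, its initial state has $\zeta_j(0)\to I/2$ as $\sigma\to0$. Take this state as $\mathcal X_0$, apply Lemma 3 to nearly optimal controllers, and let $I\to1$. The result is
$$\Gamma(n,N)\ge m-\ell\ge(n-N-4)/2.$$

*2) The second bound.* Take all $\theta_j=1$. We use the product of Salem and Zygmund [15],
$$h(\vartheta)=e^{-1/2}\operatorname{Im}\prod_{j=1}^m\big(1+i\,m^{-1/2}\cos\vartheta_j\big).$$
It satisfies $|h|\le1$, and its coefficient at $e^{i\vartheta_j}$ is $c=1/(2\sqrt{em})$.

The test signal $-\chi(\sigma t)h(\omega t+\vartheta)$ gives $\zeta_j(0)\to cIe^{i\vartheta_j}$, uniformly in $\vartheta$. Fix $c'<cI$. Comparing support functions shows that, for small $\sigma$, the set $\mathcal V$ contains the polydisc $\mathcal X_0=\{|\zeta_j|\le c'\text{ for all }j\}$, with the remaining coordinates zero.

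Take a controller of any order. For $1\le j\le m$, let $w^{(j)}$ be its response to the state with $\zeta_j=1$ and all other coordinates zero. By (12), $1\le\sigma\int e^{-\sigma t}|w^{(j)}(t)|\,dt$. Summing over $j$ gives $\sup_t\sum_j|w^{(j)}(t)|\ge m$.

By linearity, the initial states $\zeta_j=\pm c'$ then force a loss of at least $c'm$. Letting $I\to1$ and $c'\to c$ gives
$$\Gamma(n,N)\ge\frac{\sqrt m}{2\sqrt e}\ge\frac{\sqrt{n-2}}{5}.\qquad∎$$

In summary, the design of Theorem 1 is carried out as follows.

- Factor $p=p_+p_-$ and solve the Lyapunov equations (9).
- Choose $\mu$ small and implement (10) in the form (2).
- Supply the state from the high-gain observer (3), with $\epsilon$ small.

Then $\mathcal X_0/(4\sqrt{d\ln4d})\subset\tilde\Delta$. The full output feedback law has $n+d$ states.

## IV. Example

The design above uses a fast observer and a slow one. On suitable plants the single observer (3) is enough, provided that its gain is not taken from the high-gain family.

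**Theorem 4.** For every odd $n\ge3$ there are a linear plant (1), a slab satisfying Assumption 2 and a state $x^*$ with the following properties.

a) Some controller of order zero, fed by (3) with a suitable $H$ and with the ball and $u_{\max}$ large, has $x^*\in\tilde\Delta$ and $\frac13\mathcal V\subset\tilde\Delta$. These trajectories converge to the origin.

b) For every controller of order zero, $\frac4{n-1}x^*\notin\Delta$. This state is also unsafe when that controller is implemented as in Lemma 1 with $\epsilon$ small. □

*Proof.* Use the polynomial $p$ of Section III-C, with $n=2m+1$ and $\theta_j=\delta^j$. For each $\tau$, at most one of the numbers $\theta_j\tau$ lies in $(\delta^{1/2},\delta^{-1/2})$. Since $1/e<0.37$, we can fix $\delta$ so small that
$$\sum_{j=1}^m\theta_j\tau e^{-\theta_j\tau}\le0.37\qquad\text{for all }\tau\ge0. \tag{13}$$

The plant is $(D+1)p(D)y=u$, which we write as $\dot x=A_1x+Bu$. Unmarked sums and products run over $1\le|j|\le m$. We have
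$$\dot w=-w+u,\qquad y=\sum\frac{\zeta_j}{\sigma_jp'(\lambda_j)}.$$
By (12), $\mathcal V$ lies in $\mathcal P=\{|w|\le1,\ |\zeta_j|\le1\text{ for all }j\}$. Let $x^*\in\frac13\mathcal P$ have $w=0$ and all $\zeta_j=1/3$.

For $N=0$ we have $\ell=0$. Lemma 3 shows that the peak of $|w|$ from $\frac4{n-1}x^*$ is at least $4/3-o(1)$ as $\sigma\to0$, uniformly over controllers of order zero. Together with Lemma 1, this proves b).

For a), put $\mu_j=-\bar\lambda_j$ and $\tilde p=\prod(s-\mu_j)$. Then
$$\frac{\tilde p}{p}=1+\sum\frac{r_j}{s-\lambda_j},\qquad r_j=2\sigma_j(1+O(\sigma)).$$
The coordinates $\eta_j=(1+\lambda_j)\zeta_j/\sigma_j+w$ obey $\dot\eta_j=\lambda_j\eta_j+u$. Define $K_1x=-\sum r_j\eta_j$. Let $H$ be the vector with coordinates $w=0$ and $\zeta_j=r_j\sigma_jp'(\lambda_j)$. Both are real, and
$$1-K_1(sI-A_1)^{-1}B=1+C(sI-A_1)^{-1}H=\tilde p/p. \tag{14}$$
So $A_1+BK_1$ and $A_1-HC$ both have the Hurwitz characteristic polynomial $(s+1)\tilde p$.

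We apply $u=K_1\hat x$, which is (2) with $N=0$ and $Kx=b(x)+K_1x$. The ball and $u_{\max}$ are taken large enough to be inactive from $\mathcal P$. The Laplace transform of $u$ is
$$K_1(sI-A_1-BK_1)^{-1}H\cdot C(sI-A_1+HC)^{-1}x(0).$$
By (14) and the Sherman–Morrison formula, the transform of $w$ is
$$\frac{w(0)}{s+1}+\frac{N_1(s)N_2(s)}{(s+1)^2\tilde p(s)^2},$$
where
$$N_1=-\sum r_j^2(1+\lambda_j)p'(\lambda_j)\,p_j,\qquad N_2=w(0)+(s+1)\sum\frac{\zeta_j(0)\,p_j}{\sigma_jp'(\lambda_j)}.$$

For $x(0)\in\mathcal P$, the coefficients of $N_1$ are $O(\sigma^2)$ and those of $N_2$ are $O(1/\sigma)$. The distinct poles stay separated as $\sigma\to0$. All partial fraction coefficients of the second term are therefore $O(\sigma)$.

Next, $p_i(\mu_j)=O(\sigma)$ for $i\ne j$. The numbers $p_j(\mu_j)$, $p'(\lambda_j)$ and $\tilde p'(\mu_j)$ are within $O(\sigma)$ of a common nonzero limit. The coefficient of $(s-\mu_j)^{-2}$ is thus $-4\sigma_j\zeta_j(0)+O(\sigma^2)$. Since $te^{-\sigma_jt}=O(1/\sigma)$, we obtain, uniformly in $t\ge0$,
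$$w(t)=w(0)e^{-t}-4\sum\zeta_j(0)\,\sigma_jt\,e^{\mu_jt}+O(\sigma). \tag{15}$$

Let $x(0)\in\frac13\mathcal P$. For $t\le6$, (15) gives $|w|\le\frac13+O(\sigma)$. For $t\ge6$, (13) and (15) give
$$|w|\le\tfrac13e^{-6}+\tfrac83\cdot0.37+O(\sigma).$$
Both bounds are below one for small $\sigma$. ∎

Formula (15) explains the gain. The observer learns mode $j$ only around time $1/\sigma_j$, so the controller treats the modes one after another. A high-gain observer reveals them all immediately, and the efforts spent on them add up.

## V. Conclusions

For a slab constraint without imaginary zeros, a static linearising gain can lose a factor proportional to $n$, even in the high-gain limit. Adding fewer than a fixed fraction of $n$ linear states does not remove this linear growth. A slow observer with at most $n-1$ states reduces the worst-case loss to $O(\sqrt{n\ln n})$, and $O(n\ln n)$ states reach the optimal order $\sqrt n$.

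The lower bounds also hold for the larger class of symmetric convex safe sets. They do not apply when the reference $v$ is generated by a nonlinear law. Our upper bounds cover only one binding constraint, and extending them to several remains open. We also do not know whether $O(n)$ states suffice for loss $O(\sqrt n)$.
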